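\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bD}{\bm{D}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\EG}{E_{\mathrm G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Reliability Function of the $K$-User Gaussian\\ Multiple-Access Channel: To All Orders near the Interior\\ of the Sum-Rate Face, and Exactly near the Corners}
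\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reliability function of the scalar $K$-user Gaussian multiple-access channel (MAC) under the average error criterion and per-codeword power constraints. It is compared with the random-coding exponent of Gaussian shell ensembles whose covariance matrices are optimized and time-shared. Two converse theorems are proved, for every $K\ge2$ and all powers. First, let the sum rate be a small amount $\Delta$ below the sum capacity, and let all other rate constraints hold with a fixed margin. Then both exponents are of order $\Delta^2$, and they differ by at most $\exp(-c\log^2(1/\Delta))$, which is smaller than every power of $\Delta$. Second, in a neighborhood of each of the $K!$ corner points of the capacity region, the two exponents are equal. The Gaussian exponent is a supremum over covariance matrices of all sizes, and we do not reduce it to a single-letter formula. The proofs show that independent codebooks contain almost as many negatively correlated codeword tuples as Gaussian ones. Codebooks can do better when their non-Gaussian features cancel in the channel, and the main step converts such a cancellation into a Gaussian time-sharing rule that gains more.
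\end{abstract}

\begin{center}\textbf{Index Terms}\end{center}
\begin{quote}\small
Multiple-access channel, $K$-user Gaussian MAC, reliability function, sphere-packing bound, random-coding exponent, time sharing, transportation inequality
\end{quote}

%% ====================================================================
\section{Introduction}

\subsection{Background}

Han and Yagi \cite{HY} recently gave an information spectrum proof of the strong converse for the $K$-user Gaussian multiple-access channel (MAC), a theorem of Fong and Tan \cite{FT}. Their proof isolates what separates the MAC from a single-user channel, namely the inner products between codewords of different users. They show that these cross terms are $o(n)$ in probability outside a subspace of small dimension, and they ask whether the argument can be carried beyond first order. On the scale $\sqrt n$, Kosut \cite{Kos} obtained a converse of the right order, and Tan \cite{Tan} found the exact second-order region at the corner points of the two-user channel; see \cite{HY} for Tan's further two-user work. Here we treat the cross terms on the scale $n$, where they govern the error exponent.

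For one user, Shannon \cite{Sha} determined the reliability function above the critical rate. For the MAC, the corresponding problem has remained open since the random-coding bounds of Slepian and Wolf \cite{SW} and Gallager \cite{Gal}. Better lower bounds were found by Liu and Hughes \cite{LH} for discrete channels, and by Haim, Kochman and Erez \cite{HKE} for the Gaussian MAC at certain rates. Upper bounds appear in \cite{Har}, \cite{NPA}, \cite{WPA}. The usual upper bound for the sum-rate error event of the Gaussian MAC is Shannon's exponent for a single user holding the total power, and Gallager's exponent lies strictly below it \cite{Gal}, \cite[Sec.~VI]{HKE}. We know of no published converse that closes this gap.

The gap comes from the cross terms: errors are more likely when the transmitted codewords happen to be negatively correlated. A matching converse has to show that every code contains enough such tuples. The obstacle is that the individual codebooks of a good code need not look Gaussian, because their non-Gaussian features can cancel in the sum (cf.\ \cite{AZ}). With $K$ users this can happen in several of the $2^K-1$ partial sums at once.

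\subsection{Contributions and Organization}

All results hold for every $K\ge2$ and all positive powers.
\begin{itemize}
\item In Sec.~\ref{sec:main} we define the Gaussian exponent $\EG$ and state the results. The exponent $\EG$ is achievable (Theorem~\ref{thm:direct}). Near the relative interior of the sum-rate face, it agrees with the reliability function to all orders in the distance from the face (Theorem~\ref{thm:face}). Near each corner point, it equals the reliability function (Theorem~\ref{thm:corner}).
\item In Sec.~\ref{sec:reg} we split an arbitrary codebook into cells whose non-Gaussianity decays faster than the square of the signal-to-noise ratio (SNR) (Lemmas~\ref{lem:cells} and \ref{lem:decay}).
\item In Sec.~\ref{sec:sp} we prove a sphere-packing bound for such cells at small exponents (Lemma~\ref{lem:sp}). Its error term is proportional to their non-Gaussianity.
\item In Sec.~\ref{sec:mod} we convert non-Gaussianity into a fluctuation of Gaussian covariances which nearly cancels in the same partial sums (Lemma~\ref{lem:mod}).
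\item In Sec.~\ref{sec:proofs} we prove the two converse theorems.
\end{itemize}
Secs.~\ref{sec:disc} and \ref{sec:conc} discuss related techniques and what remains open.

\subsection{How to Read This Paper}

Put $\theta=\sqrt E$, where $E$ is the error exponent. The typical error event correlates the codewords by an amount of order $\theta$, and this lowers the achievable sum rate by an amount of order $\theta$. So weak a correlation can be created by looking at each codebook at an SNR only slightly above $\theta$. At that SNR almost nothing is left of its non-Gaussianity. If the non-Gaussianity has size $\delta$, it can therefore raise the sum rate by only $\theta^{1+c}\delta$ (Lemmas~\ref{lem:decay} and \ref{lem:sp}).

This gain is small, but it has to be offset. We let the users modulate their covariances by a common random variable, imitating the posterior covariances of their codebooks. The modulation keeps the users apart and raises the sum rate by nearly $\theta\delta$. It harms a rate constraint appreciably only if the code has a margin in that constraint. In this way we never need to know which constraints are binding. The central statements are Lemmas~\ref{lem:sp} and \ref{lem:mod}. The appendices contain the more routine proofs.

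\subsection{Notation}

Logarithms are natural, $\cK\equiv[1:K]=\{1,\ldots,K\}$, and $\cS$ is always a nonempty subset of $\cK$. For numbers, vectors and matrices, the subscript $\cS$ denotes a sum, as in $X_\cS=\sum_{k\in\cS}X_k$, unless the quantity is defined otherwise. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The quadratic Wasserstein distance is $\cW$. Unless stated otherwise, $Z$, $Z_k$, $Z_k'$ are standard Gaussian vectors independent of everything defined before them.

Constants $c,C>0$ may change from line to line. They never depend on the blocklength, the code, the exponent or the rates. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Terms $o(1)$ tend to zero as $n\to\infty$ with the exponent fixed, uniformly over the codes considered, and $o_{\rm p}(1)$ is the same in probability.

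%% ====================================================================
\section{The Gaussian Exponent and the Main Results}\label{sec:main}

\subsection{Definitions}

The channel $W$ is
\[
Y=X_1+\cdots+X_K+Z,\qquad Z\sim\cN(0,I_n).
\]
User $k$ has $\lceil e^{nR_k}\rceil$ codewords, each with $|x|^2\le nP_k$, where $P_k>0$. The messages are independent and uniform. Let $\varepsilon_n(\bR)$ be the least average probability that the message tuple is decoded incorrectly. The \emph{reliability function} is
\[
E(\bR)\equiv\limsup_{n\to\infty}-\frac1n\log\varepsilon_n(\bR).
\]
The capacity region is given by $R_\cS\le\sfC_\cS\equiv\frac12\log(1+P_\cS)$ for all $\cS$. We put $P\equiv P_\cK$ and $\Delta\equiv\sfC_\cK-R_\cK$. A \emph{corner point} is a tuple with $R_{[1:j]}=\sfC_{[1:j]}$ for all $j$, after some relabeling of the users.

\begin{definition}
Let $\bS=(\Sigma_1,\ldots,\Sigma_K)$ be positive semidefinite $m\times m$ matrices and let $0<\beta\le\frac12$. Put
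\begin{equation}\label{eq:Phi}
\Phi_{\cS,\beta}(\bS)\equiv\min\Bigl\{\frac1\beta I_0+I(X;Y)+\frac{1-\beta}{\beta}\,\E\, D\bigl(P_{Y|X}\,\big\|\,\cN(X_\cS,I_m)\bigr)\Bigr\}.
\end{equation}
The minimum is over centered jointly Gaussian $X=(X_k)_{k\in\cS}$ and $Y$ with $\Cov X_k=\Sigma_k$, and $I_0\equiv D(P_X\|\prod_{k\in\cS}P_{X_k})$.
\end{definition}

\begin{definition}
A \emph{design} is a finitely valued random tuple $\bS$ of positive semidefinite $m\times m$ matrices, for some $m\ge1$. It is \emph{admissible} if $\E\tr\Sigma_k\le mP_k$ for all $k$. The \emph{Gaussian exponent} is
\begin{equation}\label{eq:EG}
\EG(\bR)\equiv\sup_{\bS\ \rm admissible}\ \min_\cS\ \sup_{0<\beta\le1/2}\ \frac{\beta}{1-\beta}\Bigl(\frac1m\E\Phi_{\cS,\beta}(\bS)-R_\cS\Bigr).
\end{equation}
\end{definition}

The constant design $\Sigma_k=P_k$, with $m=1$, is Gallager's spherical-shell ensemble. A random design with $m=1$ is coded time sharing with power control.

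\subsection{Main Results}

\begin{theorem}[Direct part]\label{thm:direct}
$E(\bR)\ge\EG(\bR)$ for all $\bR\in\R_+^K$.
\end{theorem}

This is an application of Gallager's bound, given in Appendix~\ref{app:direct}. The contribution of the paper is the following pair of converses.

\begin{theorem}[Optimality to all orders near the sum-rate face]\label{thm:face}
For all $K\ge2$, $P_1,\ldots,P_K>0$ and $\alpha>0$ there are $c,C,\Delta_0>0$ with the following property. Let $\bR\in\R_+^K$ satisfy $0<\Delta\le\Delta_0$ and $R_\cS\le\sfC_\cS-\alpha$ for every $\cS\ne\cK$. Then $c\Delta^2\le\EG(\bR)\le E(\bR)\le C\Delta^2$, and
\begin{equation}\label{eq:main}
E(\bR)\le\EG(\bR)+\exp\bigl(-c\log^2(1/\Delta)\bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Exact optimality near the corners]\label{thm:corner}
For all $K\ge2$ and $P_1,\ldots,P_K>0$, every corner point has a neighborhood in which $E(\bR)=\EG(\bR)$.
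\end{theorem}

\subsection{Properties of $\Phi$}

Given an output density $q$ and an input $x=(x_k)_{k\in\cS}$, write $W_x=\cN(x_\cS,I)$. Define the tilted channel $W_{b,x}\equiv W_x^{1-b}q^b\,e^{-\phi_x(b)}$, where $\phi_x(b)$ normalizes. For every law $V$,
\begin{equation}\label{eq:tilt}
(1-b)D(V\|W_x)+bD(V\|q)=D(V\|W_{b,x})-\phi_x(b).
\end{equation}
If $q=\cN(0,\Lambda)$, then
\begin{equation}\label{eq:Wb}
W_{b,x}=\cN\bigl((1-b)\Lambda_bx_\cS,\ \Lambda_b\bigr),\qquad\Lambda_b\equiv\bigl((1-b)I+b\Lambda^{-1}\bigr)^{-1}.
\end{equation}

\begin{lemma}[The Gaussian problem]\label{lem:gauss}
Let $0\preceq\Sigma_k\preceq LI_m$ for all $k$, let $0<\beta\le\beta_0$, and write $\Phi=\Phi_{\cS,\beta}(\bS)$. The following hold with $\beta_0>0$ and all constants depending only on $K$ and $L$.
\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:Phi} is attained by an input law $\Gamma$ and the channel $W_{\beta,x}$, where $q=\cN(0,\Lambda)$ is the resulting output law. Here $\Lambda\succeq I$ and $\|\Lambda-I-\Sigma_\cS\|\lesssim\beta$. Under $\Gamma$, $\Cov(X_j,X_k)=\Sigma_jB_{jk}\Sigma_k$ for $j\ne k$, with $B_{kj}=B_{jk}^\top$ and $\|B_{jk}\|\lesssim\beta$. The log-density $i_\Gamma$ of $\Gamma$ with respect to the product of its marginals is a constant plus a quadratic form of norm $O(\beta)$. Moreover
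\begin{gather}
i_\Gamma(x)-\phi_x(\beta)=\beta\Phi+\frac12\sum_{k\in\cS}\bigl(x_k^\top A_kx_k-\tr A_k\Sigma_k\bigr),\qquad\|A_k\|\lesssim\beta,\label{eq:kkt}\\
\E_\Gamma\bigl[i_\Gamma(X)+D(W_{\beta,X}\|W_X)\bigr]=-\beta^2\partial_\beta\Phi.\label{eq:cost}
\end{gather}
\item[(b)] We have $0\le\frac12\log\det(I+\Sigma_\cS)-\Phi\lesssim\beta m$, $\ |\partial_\beta\Phi|+|\partial_\beta^2\Phi|\lesssim m$, and $-\partial_\beta\Phi\ge c\tr\Sigma_\cS-C\beta m$. For $k\in\cS$, the gradient in $\Sigma_k$ satisfies $\|\nabla_k\Phi-\frac12(I+\Sigma_\cS)^{-1}\|\lesssim\beta$ and $\|\partial_\beta\nabla_k\Phi\|\lesssim1$.
\item[(c)] Let $\bS+\bD$ satisfy the same bounds as $\bS$, and put $|\bD|^2=\sum_{k\in\cS}|D_k|^2$. The remainder $\mathrm{Rem}\equiv\Phi_{\cS,\beta}(\bS+\bD)-\Phi-\sum_{k\in\cS}\tr(D_k\nabla_k\Phi)$ satisfies
\[
-C|D_\cS|^2-C\beta|\bD|^2\le\mathrm{Rem}\le-c|D_\cS|^2+C\beta|\bD|^2.
\]
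If $D_\cS=0$, then $\mathrm{Rem}\ge c\beta|\bD|^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gauss}. The last statement is the gain from covariance modulation.

%% ====================================================================
\section{The Non-Gaussianity of a Codebook}\label{sec:reg}

\subsection{Preliminaries}

We often use Talagrand's inequality \cite{Tal} and a reverse inequality after smoothing, which follows from the convexity of the divergence:
\begin{equation}\label{eq:T}
\cW^2\bigl(\nu,\cN(\mu,\Sigma)\bigr)\le2\|\Sigma\|\,D\bigl(\nu\|\cN(\mu,\Sigma)\bigr),\qquad
D\bigl(\nu*\cN(0,tI)\,\|\,\nu'*\cN(0,tI)\bigr)\le\frac{\cW^2(\nu,\nu')}{2t}.
\end{equation}
The distance between the means of two laws is at most their distance $\cW$.

Let $X\in\R^n$ be finitely valued and centered, with covariance $\Sigma$. Let $Y_u\equiv(uX+B_u)/\sqrt u$, where $B$ is an independent Brownian motion, and let $\gamma_u\equiv\cN(0,I+u\Sigma)$. Define
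\[
d(u)\equiv D(P_{Y_u}\|\gamma_u),\qquad e_u\equiv\E[X|Y_u]-\sqrt u\,\Sigma(I+u\Sigma)^{-1}Y_u,\qquad\Theta_u\equiv\Cov(X|Y_u).
\]
We call $d(u)=\frac12\log\det(I+u\Sigma)-I(X;Y_u)$ the \emph{non-Gaussianity} at SNR $u$. It is nondecreasing and at most $\frac u2\tr\Sigma$. By sufficiency, several observations with independent noises have a joint law whose divergence from its Gaussian counterpart is $d$ at the total SNR. The I-MMSE relations \cite{GSV}, \cite{PP} give
\begin{equation}\label{eq:immse}
d'(u)=\tfrac12\E|e_u|^2,\qquad\int_0^\infty\E|\Theta_u|^2\,du\le\tr\Sigma,\qquad\nabla_y\E[X|Y_u=y]=\sqrt u\,\Theta_u.
\end{equation}
The process $(I+u\Sigma)e_u=\E[X-\Sigma B_u|Y_u]$ is a martingale. Hence, for $v\le u\le1/\|\Sigma\|$ and with absolute constants,
\begin{equation}\label{eq:mart}
|e_v|\le2\bigl|\E[e_u|Y_v]\bigr|,\qquad d(u)\lesssim u\,\E|e_u|^2\lesssim d(2u).
\end{equation}
Finally, $Y_v$ has the law of $\sqrt{v/u}\,Y_u+\sqrt{1-v/u}\,Z$. So for an arbitrary input law and $v\le u/2$, \eqref{eq:T} gives
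\begin{equation}\label{eq:contr}
D(P_{Y_v}\|\gamma_v)\le2(1+u\|\Sigma\|)\frac vu\,D(P_{Y_u}\|\gamma_u).
\end{equation}

\begin{lemma}[Removing a decodable layer]\label{lem:layer}
Let $(J,T,G)$ be random variables with $J$ finitely valued, and let $0<\eta<1$. There is a finitely valued $U$, generated from $(J,G)$, such that $\eta I(U;J|G)\le I(U;T|G)$ and such that, given $(U,G)$, the squared maximal correlation of $J$ and $T$ is at most $\eta$.
\end{lemma}

\begin{proof}
Fix the value of $G$. For an input law $p$ of the channel from $J$ to $T$, let $f(p)=I(J;T)-\eta H(J)$. Then $I(U;T)-\eta I(U;J)=f(p)-\E f(p_U)$, where $p_U$ is the law of $J$ given $U$. Choose $U$ to attain the lower convex envelope of $f$. By Carath\'eodory's theorem this is a continuous optimization over a compact set, so the choice can be made measurably in $G$. The first claim is $\E f(p_U)\le f(p)$.

No $p_u$ can be split so as to lower the average of $f$. Split it into $p_u(1\pm tg)$, where $g$ has mean zero under $p_u$, and let $t\to0$. This gives $\E(\E[g|T])^2\le\eta\E g^2$ under $p_u$, which is the second claim.
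\end{proof}

\subsection{Regular Cells}

\begin{lemma}[Partition into cells]\label{lem:cells}
Let $0<\kappa'\le\kappa\le1$ and $L\equiv3/\kappa$. The $M$ messages of a codebook with power constraint $P_k$ can be partitioned into cells with the properties below. Here $U$ is the cell of a uniform message, $\Sigma(U)$ is the covariance of the codewords in that cell, and $\bar\Sigma=\E\Sigma(U)$.
\begin{enumerate}
\item[(a)] $\Sigma(U)\preceq LI$.
\item[(b)] Let $J$ be uniform on a cell, with centered codeword $X$ and covariance $\Sigma$. Every finitely valued $U'$ generated from $J$ satisfies
\[
\log\det(I+\Sigma)-\E\log\det\bigl(I+\Cov(X|U')\bigr)\lesssim\bigl(I(U';J)+1\bigr)/\kappa'.
\]
\item[(c)] In each cell, $\frac1n(X^\top HX-\tr H\Sigma)=o_{\rm p}(1)$, uniformly over the cells and over $\|H\|\le1$.
\item[(d)] $H(U)\le2\kappa(nP_k-\tr\bar\Sigma)+\kappa'\E|\Sigma(U)-\bar\Sigma|^2$. With probability at least $1-1/n$, the cell $U$ has at least $Me^{-2\kappa nP_k}/n$ messages.
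\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cells}. By \eqref{eq:contr}, non-Gaussianity decays at least linearly in the SNR. In a cell it decays much faster.

\begin{lemma}[Decay of non-Gaussianity]\label{lem:decay}
There are $u_0,C>0$, depending only on $\kappa$ and $\kappa'$, such that every cell satisfies
\[
d(v)\le C(v/u)^{5/2}d(u)+C\qquad(0<v\le u\le u_0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (A layer of small rate).} Let $u\le1/L$ and $w=u/16$. Apply Lemma~\ref{lem:layer} to $J$ and $T=Y_w$, with $\eta=\frac12$ and constant $G$. Call the result $U'$ and put $\iota=I(U';J)$. By \eqref{eq:contr},
\[
\frac\iota2\le I(U';Y_w)\le\E D(P_{Y_w|U'}\|\gamma_w)\le\frac14\E D(P_{Y_u|U'}\|\gamma_u)\le\frac{\iota+d(u)}4.
\]
Hence $\iota\le d(u)$. Let $d_{U'}$ be the non-Gaussianity of the centered law of $X$ given $U'$. The Gaussian law with matching moments is the closest one in divergence, so also $\E d_{U'}(w)\le d(u)$.

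\emph{Step 2 (Cubic decay given the layer).} In this step everything refers to the centered law of $X$ given $U'$, and constants are absolute. The Gaussian Poincar\'e inequality and the bound on the maximal correlation give $\Var f(Y_w)\le\E|\nabla f|^2+\frac12\Var f(Y_w)$. So $Y_w$, and hence $Y_{w/2}$, satisfies a Poincar\'e inequality with constant $2$. In particular the covariance of $X$ has norm at most $1/w$.

Let $v\le w/4$, let $\E g(Y_v)^2=1$, and put $h(y)=\E[g(Y_v)|Y_{w/2}=y]$. Gaussian integration by parts and Bessel's inequality give $\E|\nabla^2h|^2\lesssim(v/w)^2$. Applying the Poincar\'e inequality twice, we see that $h$ is within $O(v/w)$ of an affine function in $L^2$. Each coordinate of $e_{w/2}$ is orthogonal to the affine functions of $Y_{w/2}$. By duality,
\[
\E\bigl|\E[e_{w/2}|Y_v]\bigr|^2\lesssim(v/w)^2\,\E|e_{w/2}|^2.
\]
With \eqref{eq:immse} and \eqref{eq:mart}, this yields $d_{U'}(v)\lesssim(v/w)^3d_{U'}(w)$.

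\emph{Step 3 (Iteration).} Since $I(X;Y_v)\ge I(X;Y_v|U')$, we have $d(v)\le\E d_{U'}(v)+d_0(v)$, where
\[
d_0(v)\equiv\tfrac12\log\det(I+v\Sigma)-\tfrac12\E\log\det\bigl(I+v\Cov(X|U')\bigr).
\]
This is the average divergence from $\gamma_v$ of the output for a Gaussian input with the conditional mean and covariance of $X$. By \eqref{eq:contr} and Lemma~\ref{lem:cells}(b), $d_0(v)\lesssim v\,d_0(1)\lesssim v(\iota+1)$. Altogether, for $v\le u/64$,
\[
d(v)\le C_0(v/u)^3d(u)+C_1v\,(d(u)+1)
\]
with $C_0$ absolute. Choose $\lambda\le1/64$ with $C_0\sqrt\lambda\le\frac12$, and then $u_0\le1/L$ with $C_1u_0\le\frac12\lambda^{5/2}$. Then $d(\lambda u)\le\lambda^{5/2}d(u)+1$ for $u\le u_0$. Iteration and the monotonicity of $d$ finish the proof.
\end{proof}

%% ====================================================================
\section{A Sphere-Packing Bound for Independent Codebooks}\label{sec:sp}

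\subsection{Setting and Statement}

From now on $\bR$ lies in the capacity region and $\Delta$ is small. Then $R_k\ge\sfC_\cK-\Delta-\sfC_{\cK\setminus\{k\}}\ge\rho_0$ for a constant $\rho_0>0$. We fix
\[
\kappa\equiv\min\Bigl\{\frac{\rho_0}{4P},\frac1{8(1+P)}\Bigr\},
\]
which determines $L$. The constant $\kappa'$ is chosen in Sec.~\ref{sec:avg} and depends only on $K$ and $L$. We fix exponents $0<E<E'$ and put $\theta\equiv\sqrt E$. It is assumed that $\theta$ is below a small constant and that $n$ is large.

A \emph{regular tuple} consists of one cell from each of the $K$ codebooks, such that the cell rates $R_k'$ are at least $\rho_0/3$ and the subcode formed by these cells has error probability at most $e^{-nE'}$. In this section and the next, a regular tuple is fixed. We write $X_k$ for the centered codeword of user $k$, and $\Sigma_k$, $d_k$, $\Theta_{k,u}$ for the quantities of Sec.~\ref{sec:reg}. Put
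\[
\delta_\cS(u)\equiv\frac1n\sum_{k\in\cS}d_k(u).
\]
By Fano's inequality, $R_k'\lesssim1$ and $\tr\Sigma_k\gtrsim n$. By \eqref{eq:immse} we can fix $r\in[\theta^{9/10},2\theta^{9/10}]$ with
\begin{equation}\label{eq:diffuse}
\sum_k\E|\Theta_{k,r}|^2\le nP\theta^{-9/10}.
\end{equation}
By Lemma~\ref{lem:gauss}(b), $-\partial_\beta\Phi\asymp n$ for small $\beta$. So there are constants $0<b_1<b_2$ such that
\begin{equation}\label{eq:Chat}
\hat C_\cS(\bS)\equiv\max_{b_1\theta\le\beta\le b_2\theta}\Bigl\{\frac1n\Phi_{\cS,\beta}(\bS)-\frac{1-\beta}\beta E\Bigr\}
\end{equation}
is attained in the interior of the interval for every regular tuple.

\begin{lemma}[Sphere-packing bound]\label{lem:sp}
Let $\beta$ attain \eqref{eq:Chat}, and let $\Gamma$ be as in Lemma~\ref{lem:gauss}. Let $Q$ be the coupling of $(X_k)_{k\in\cS}$ constructed in Step~1 below. Let $n\omega_\cS$ be the squared distance $\cW^2$ between the laws of $X_\cS+\sqrt2Z$ under $Q$ and under $\Gamma$. Then
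\begin{align}
R'_\cS&\le\hat C_\cS(\bS)+C\delta_\cS(2r)/\theta+o(1),\label{eq:sp1}\\
R'_\cS+c\,\omega_\cS&\le\hat C_\cS(\bS)+C\delta_\cS(2r)/\theta^2+o(1).\label{eq:sp2}
\end{align}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sp}}

\paragraph*{Roadmap of the proof}
We observe independent codewords through correlated noises and then redraw each codeword from its own posterior law (Step~1). This moves the correlation from the noises to the codewords without changing their marginals. The density and the cross terms of the resulting law are close to those of $\Gamma$ (Steps~2 and 3). The rest of the exponent $E$ is spent on the channel (Step~4), and Fano's inequality is applied (Steps~5 and 6).

Fix the messages of the users outside $\cS$ so that the error probability does not increase. Subtract their codewords, and the means of the remaining cells, from the output. Write $\delta=\delta_\cS(2r)$. By Lemma~\ref{lem:decay}, $\delta\lesssim\theta^{9/4}+o(1)$.

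\emph{Step 1 (The coupling).} Let $\sfP$ be the law under which the messages $J_k$ are independent and uniform and $O_k=\sqrt rX_k+Z_k$. Let $p_k$ be the density of $O_k$, and let $g_k$ be that of $\cN(0,I+r\Sigma_k)$.

To define $Q$, take independent copies $X_k^\circ$ of the codewords. Independently of them, take standard Gaussian vectors $N_k^\circ$ that are jointly Gaussian with
\begin{equation}\label{eq:noise}
\Cov(N^\circ_j,N^\circ_k)=r^{-1}(I+r\Sigma_j)B_{jk}(I+r\Sigma_k)\qquad(j\ne k).
\end{equation}
These matrices have norm $O(\theta^{1/10})$, so the joint covariance is at least $\frac12I$. Put $O_k=\sqrt rX^\circ_k+N^\circ_k$ and $O=(O_k)_{k\in\cS}$. Given $O$, draw the $J_k$ independently from their $\sfP$-posteriors given $O_k$. Each pair $(J_k,O_k)$ has the same law as under $\sfP$.

The same construction with $\cN(0,\Sigma_k)$ in place of the $k$th cell gives a Gaussian law. By \eqref{eq:noise} its $X$-marginal is $\Gamma$, and we call the whole law $\Gamma$. Both $Q_O$ and $\Gamma_O$ arise from independent observations at SNR $2r$ by scaling and adding the same Gaussian noise. Hence
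\begin{equation}\label{eq:QO}
D(Q_O\|\Gamma_O)\le n\delta.
\end{equation}

\emph{Step 2 (The density).} Let $i=\log(Q_J/\sfP_J)$ and $\ell=\Gamma_O/\prod_kg_k$. The channel from $X_k$ to $O_k$ is the same for the cell and for its Gaussian counterpart, and the codewords lie in the range of $\Sigma_k$. Therefore $\E_\sfP[\ell(O)|J]=e^{i_\Gamma(X)}$. So $\sfP'\equiv\sfP\,\ell\,e^{-i_\Gamma}$ is a probability law with $\sfP'_J=\sfP_J$. Since $dQ/d\sfP=Q_O/\prod_kp_k$, we obtain
\[
i-i_\Gamma=\log\frac{Q_O}{\Gamma_O}+\sum_{k\in\cS}\log\frac{g_k}{p_k}+\log\frac{\sfP'_{O|J}}{Q_{O|J}}.
\]
The exponential of each term other than the first has $Q$-mean at most $1$. The positive part of the first has mean at most $D(Q_O\|\Gamma_O)+1$. Thus
\begin{equation}\label{eq:dens}
\E_Q(i-i_\Gamma)^+\le n\delta+K+2.
\end{equation}

\emph{Step 3 (The cross terms).} Write $\hat X_k=\E[X_k|O_k]=L_kO_k+e_{k,r}$, where $\|L_k\|\lesssim\sqrt r$. Let $j\ne k$ and $\|H\|\le1$. Given $(O,X_k)$, the vector $X_j-\hat X_j$ has mean zero and covariance $\Theta_{j,r}$. Since $|X_k|^2\le4nP$, \eqref{eq:diffuse} gives
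\[
\E_Q\bigl((X_j-\hat X_j)^\top HX_k\bigr)^2\le4nP\,\E|\Theta_{j,r}|=o(n^2).
\]
The same holds for $\hat X_j^\top H(X_k-\hat X_k)$.

By \eqref{eq:T} and \eqref{eq:QO}, we can couple $O$ with $O^\Gamma\sim\Gamma_O$ so that $\E|O-O^\Gamma|^2\lesssim n\delta$. Let $y=\frac1n\sum_k|\hat X_k-L_kO^\Gamma_k|^2$. By \eqref{eq:mart}, $\E y\lesssim\delta/r$. Quadratic forms in $O^\Gamma$ concentrate, and $\E|L_kO^\Gamma_k|^2\lesssim rn$. Hence
\begin{equation}\label{eq:cross}
\tfrac1n\bigl|X_j^\top HX_k-\E_\Gamma X_j^\top HX_k\bigr|\lesssim\sqrt{ry}+y+o_{\rm p}(1).
\end{equation}

\emph{Step 4 (The test channel).} Let $q$ be as in Lemma~\ref{lem:gauss}. For each message tuple put
\[
\bar\imath=\max(i,i_\Gamma),\qquad w=\frac{\bar\imath+D(W_{\beta,X}\|W_X)-nE}{n\theta}.
\]
The function $i_\Gamma(x)+D(W_{\beta,x}\|W_x)$ is a constant plus a quadratic form of norm $O(\theta)$. Its $\Gamma$-mean is $nE$, by \eqref{eq:cost} and the stationarity of $\beta$ in \eqref{eq:Chat}. Let $\zeta=\frac1n(i-i_\Gamma)^++ry$, so that $\E\zeta\lesssim\delta+o(1)$. Apply Lemma~\ref{lem:cells}(c) to the diagonal blocks of the quadratic form and \eqref{eq:cross} to the others. Since $r\ge\theta$, we get $|w|\lesssim\sqrt\zeta+o_{\rm p}(1)$ on the event $\zeta\le\theta^2$. Consequently
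\begin{equation}\label{eq:w}
\E_Q\min(w^2,\theta^2)\lesssim\delta+o(1).
\end{equation}

Let $\cG$ be the set of message tuples with three properties:
\begin{itemize}
\item $|w|\le c_0\theta$, where $c_0$ is a small constant;
\item the sum in \eqref{eq:kkt} is at most $n\epsilon_n$, where $\epsilon_n\to0$ slowly;
\item the conditional error probability is at most $ne^{i-nE'}$.
\end{itemize}
By \eqref{eq:w}, Lemma~\ref{lem:cells}(c) and Markov's inequality,
\begin{equation}\label{eq:bad}
Q(\cG^c)\lesssim\delta/\theta^2+o(1),\qquad\mbox{and in particular}\quad Q(\cG)\ge\tfrac12.
\end{equation}

The derivative of $D(W_{b,x}\|W_x)$ in $b$ is $b\phi_x''(b)$. Here $\phi_x''(b)$ is the variance of $\log(q/W_x)$ under $W_{b,x}$. It is of order $n$, because $\tr(\Lambda-I)\gtrsim n$ and $|x_\cS|^2\lesssim n$. So for each tuple in $\cG$ there is $b\in[\beta/2,2\beta]$ with
\begin{equation}\label{eq:b}
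\bar\imath+D(W_{b,x}\|W_x)=nE,\qquad|b-\beta|\lesssim|w|,\qquad D(W_{b,x}\|W_{\beta,x})\lesssim nw^2.
\end{equation}
Let $Q'$ be the law in which $J\sim Q(\cdot|\cG)$ and $Y\sim W_{b,X}$. The variance of $\log(W_{b,x}/W_x)$ under $W_{b,x}$ is $O(n)$. By Chebyshev's inequality and a change of measure, the decoder errs under $Q'$ with probability at most $o(1)+n\exp(nE-nE'+n^{2/3})=o(1)$.

\emph{Step 5 (Fano's inequality).} Since $Q'_J\le2e^{\bar\imath-nR'_\cS}$,
\[
nR'_\cS-\E_{Q'}\bar\imath-\log2\le H_{Q'}(J)\le\E_{Q'}D(W_{b,X}\|q)-D(Q'_Y\|q)+o(n).
\]
By \eqref{eq:tilt}, \eqref{eq:b} and \eqref{eq:kkt}, every tuple in $\cG$ satisfies
\begin{align*}
\bar\imath+D(W_{b,x}\|q)&=\frac1\beta\Bigl[\bar\imath-\phi_x(\beta)+D(W_{b,x}\|W_{\beta,x})\Bigr]-\frac{1-\beta}\beta nE\\
&\le n\hat C_\cS(\bS)+\frac C\theta\Bigl[(i-i_\Gamma)^++nw^2\Bigr]+o(n).
\end{align*}
With \eqref{eq:dens} and \eqref{eq:w}, we arrive at
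\begin{equation}\label{eq:fano}
R'_\cS+\tfrac1nD(Q'_Y\|q)\le\hat C_\cS(\bS)+C\delta/\theta+o(1),
\end{equation}
which implies \eqref{eq:sp1}.

\emph{Step 6 (The output law).} Let $\nu$ be the output law of $W_{\beta,X}$ under $Q$. The messages under $Q$ and $Q'$ can be coupled to agree with probability $Q(\cG)$. By \eqref{eq:Wb} and \eqref{eq:w}--\eqref{eq:b}, $\frac1n\cW^2(\nu,Q'_Y)\lesssim\delta/\theta^2+o(1)$. By \eqref{eq:T}, $\cW^2(Q'_Y,q)\lesssim D(Q'_Y\|q)$.

Multiplying the output of $W_{\beta,X}$ by $((1-\beta)\Lambda_\beta)^{-1}$ gives $X_\cS$ plus independent Gaussian noise of covariance at most $2I$. Under $\Gamma$ the output law is $q$. Hence $n\omega_\cS\lesssim\cW^2(\nu,q)$, and \eqref{eq:sp2} follows from \eqref{eq:fano}.\hfill$\Box$

%% ====================================================================
\section{From Cancellation to Covariance Modulation}\label{sec:mod}

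\subsection{The Modulation Lemma}

By \eqref{eq:sp2}, a nearly binding constraint $\cS$ forces the noisy sum $X_\cS+\sqrt2Z$ to be nearly Gaussian. The next lemma reproduces all these cancellations at once with random matrices.

\begin{lemma}[Modulation]\label{lem:mod}
Let $\theta^{1/20}\le s\le\theta^{1/40}$ and $s'\equiv s/(6K+4)$. Put $b_\cS\equiv\omega_\cS+\delta_\cK(4s)/\sqrt s$. There are bounded random symmetric matrices $H_1,\ldots,H_K$ on one probability space, with $\E H_k=0$ and $H_k\succeq-\Sigma_k$, such that
\begin{align}
\frac1n\E|H_\cS|^2&\le C\,\frac{b_\cS}s\qquad\mbox{for every }\cS,\label{eq:modup}\\
\frac1n\sum_{k=1}^K\E|H_k|^2&\ge c\,\frac{\delta_\cK(s')}{s^2}-C\,\frac{b_\cK}s.\label{eq:modlow}
\end{align}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:mod}}

\paragraph*{Roadmap of the proof}
Each user is observed a second time, at SNR $s$. The matrix $H_k$ is the centered posterior covariance of $X_k$, averaged conditionally on a Gaussian vector built from the new noises. This function is the same for all $\cS\ni k$, although the coupling $Q$ depends on $\cS$. Steps~2 and 3 show that the nonlinear parts of the posterior means nearly cancel over $\cS$. Differentiating gives \eqref{eq:modup} (Step~4), and the Gaussian Poincar\'e inequality gives \eqref{eq:modlow} (Step~5).

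Fix $\cS$ and write $\delta=\delta_\cK(4s)$. Indices run over $\cS$.

\emph{Step 1 (A second observation).} Start from $O\sim Q_O$. Independently for each $k$, draw a codeword $X_k'$ from the posterior given $O_k$, and put $O_k'=\sqrt sX_k'+N_k$ with a fresh standard Gaussian $N_k$. Then draw $X_k$ from the posterior given $\Omega_k\equiv(O_k,O'_k)$. The pairs $(X,\Omega)$ and $(X',\Omega)$ have the same law. So $X\sim Q$, and the vectors $O'_k-\sqrt sX_k$ are independent standard Gaussians, independent of $(X,O)$. With $v=3K+1$ and an independent $Z_0\sim\cN(0,(v-3|\cS|)I)$, define
\begin{gather*}
T_k=\sqrt sX'_k+\sqrt2Z_k,\qquad T'_k=\sqrt sX'_k+\sqrt2Z'_k,\qquad T=(T_k,T'_k)_{k\in\cS},\\
G^\circ=O'_\cS+Z_0,\qquad G=G^\circ-T'_\cS=N_\cS-\sqrt2Z'_\cS+Z_0.
\end{gather*}
Then $G\sim\cN(0,vI)$ is independent of $(O,X',(T_k)_k)$, and $\Cov(N_k,G)=I$. In particular the joint law of $(O_k,X'_k,N_k,G)$ does not depend on $\cS$. As before, $\Gamma$ denotes the same construction with Gaussian inputs. Since $r\le s$, \eqref{eq:QO} and the chain rule give
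\begin{equation}\label{eq:Om}
D(Q_\Omega\|\Gamma_\Omega)\lesssim n\delta.
\end{equation}
Write $\E[X_k|\Omega_k]=L_k\Omega_k+e_k$, where $L_k\Omega_k$ is the linear estimate, and put $\Theta_k=\Cov(X_k|\Omega_k)$. Then $\|L_k\|\lesssim\sqrt s$, and $\E|e_k|^2\lesssim n\delta/s$ by \eqref{eq:mart}.

\emph{Step 2 (Side information about $\Omega$).} Let $U$ be generated from $(\Omega,G^\circ)$, and put $\iota=I(U;\Omega|G^\circ)$. We claim that
\begin{align}
\E\bigl|\E[e_\cS|G^\circ,U]\bigr|^2&\lesssim n\omega_\cS+\iota+n\delta,\label{eq:side1}\\
I(U;T|G^\circ)&\lesssim s^2\iota+n\delta.\label{eq:side2}
\end{align}
First, by \eqref{eq:T} and \eqref{eq:Om},
\begin{equation}\label{eq:side0}
\E\,\cW^2\bigl(Q_{\Omega|G^\circ,U},\Gamma_{\Omega|G^\circ}\bigr)\lesssim\iota+n\delta.
\end{equation}
Let $Y=X_\cS+\sqrt5Z$. The pair $(Y,G^\circ)$ observes $X_\cS$ at total SNR at most $\frac14$, so it is a degraded version of $X_\cS+2Z$. By \eqref{eq:T}, $D(Q_{YG^\circ}\|\Gamma_{YG^\circ})\lesssim n\omega_\cS$. Hence $\E D(Q_{Y|G^\circ,U}\|\Gamma_{Y|G^\circ})\lesssim n\omega_\cS+\iota$. By \eqref{eq:T} again, $\E[X_\cS|G^\circ,U]$ is within $C(n\omega_\cS+\iota)$ of $\E_\Gamma[X_\cS|G^\circ]$ in mean square. Now
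\[
\E[e_\cS|G^\circ,U]=\E[X_\cS|G^\circ,U]-\sum_kL_k\E[\Omega_k|G^\circ,U],\qquad
\E_\Gamma[X_\cS|G^\circ]=\sum_kL_k\E_\Gamma[\Omega_k|G^\circ],
\]
and \eqref{eq:side1} follows with \eqref{eq:side0}.

For \eqref{eq:side2}, let $T^0$ be the version of $T$ with noise variance $1$ in place of $2$, so that $T$ is $T^0$ plus standard Gaussian noise. The observations $\Omega_k$ and $T^0_k$ of $X'_k$ have total SNR $r+3s\le4s$. Therefore $\E\,\cW^2(Q_{T^0|\Omega},\Gamma_{T^0|\Omega})\lesssim n\delta$. The law $\Gamma_{T^0|\Omega}$ has a fixed covariance, and its mean is a linear function of $\Omega$ of norm $O(s)$. With \eqref{eq:side0} and the triangle inequality,
\[
\E\,\cW^2\bigl(Q_{T^0|G^\circ,U},\Gamma_{T^0|G^\circ}\bigr)\lesssim n\delta+s^2(\iota+n\delta).
\]
Since $I(U;T|G^\circ)\le\E D(Q_{T|G^\circ,U}\|\Gamma_{T|G^\circ})$, the second inequality in \eqref{eq:T} gives \eqref{eq:side2}.

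\emph{Step 3 (Cancellation).} Let $J$ be a finite quantization of $\Omega$. Apply Lemma~\ref{lem:layer} to $(J,T,G^\circ)$ with $\eta=\sqrt s$. By \eqref{eq:side2}, the resulting $U$ has $\iota\lesssim n\delta/\sqrt s$. For any vector function $F$ of $J$, the bound on the maximal correlation gives
\[
\E\bigl|\E[F|G^\circ,T]\bigr|^2\le\E\bigl|\E[F|G^\circ,U,T]\bigr|^2\le\E\bigl|\E[F|G^\circ,U]\bigr|^2+\sqrt s\,\E|F|^2.
\]
Choose the quantization so that $F=\E[e_\cS|J]$ is arbitrarily close to $e_\cS$ in $L^2$. Then \eqref{eq:side1} yields
\begin{equation}\label{eq:cancel}
\E\bigl|\E[e_\cS|G^\circ,T]\bigr|^2\lesssim nb_\cS.
\end{equation}
Note that $G$ is a function of $(G^\circ,T)$.

\emph{Step 4 (Differentiation).} Let $G'=G+\sqrt vZ$, and define
\[
\psi_k(G')=\E[e_k|G'],\qquad H_k(G')=\E[\Theta_k|G']-\E\Theta_k.
\]
These functions do not depend on $\cS$. The matrices of the lemma are $H_1,\ldots,H_K$ evaluated at one common $G'\sim\cN(0,2vI)$. They have mean zero, and $H_k\succeq-\E\Theta_k\succeq-\Sigma_k$.

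We can write $N_k$ as $G'/(2v)$ plus a Gaussian vector independent of $G'$. The error covariance of the linear estimate is $\E\Theta_k+\Cov e_k$. So the last identity in \eqref{eq:immse} gives
\begin{equation}\label{eq:grad}
\nabla\psi_k=\frac{\sqrt s}{2v}\bigl(H_k-\Cov e_k\bigr).
\end{equation}
The function $\psi_\cS$ is a Gaussian smoothing of $\E[e_\cS|G]$. By Bessel's inequality and \eqref{eq:cancel},
\[
\E|\nabla\psi_\cS|^2\lesssim\E\bigl|\E[e_\cS|G]\bigr|^2\lesssim nb_\cS.
\]
As $\E H_\cS=0$, this proves \eqref{eq:modup}.

\emph{Step 5 (The lower bound).} Take $\cS=\cK$ and fix $k$. For $j\ne k$, the conditional mean of $e_j$ given $(G,O,X',T_k)$ is a function of $(G,O_j,X'_j)$. The pair $(O_j,X'_j)$ and the vector $T_k$ are generated from $N_j^\circ$ and $N_k^\circ$, respectively, by independent randomness, and all of these are independent of $G$. By \eqref{eq:noise}, their squared maximal correlation is $O(\theta^{1/5})$, which is at most $s$. Hence
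\[
\E\bigl|\E[e_j|G,T_k]-\E[e_j|G]\bigr|^2\lesssim n\delta\qquad(j\ne k).
\]
By \eqref{eq:cancel}, the same difference for $e_\cK$ has mean square $O(nb_\cK)$. So the difference for $e_k$ also has mean square $O(nb_\cK)$. Conditioning on $(G',T_k)$, we obtain
\begin{equation}\label{eq:low1}
\E\bigl|\E[e_k|G',T_k]\bigr|^2\lesssim\E|\psi_k|^2+nb_\cK.
\end{equation}

The vector $\tilde O\equiv G'+T_k$ equals $O'_k$ plus Gaussian noise of variance $2v+1$ that is independent of $(X_k,\Omega_k)$. So it is an observation of $X_k$ at SNR $s/(2v+2)=s'$. The nonlinear part of its posterior mean is
\[
e_{k,s'}=\E[e_k|\tilde O]+L_k\bigl(\E[\Omega_k|\tilde O]-\E_\Gamma[\Omega_k|\tilde O]\bigr).
\]
By \eqref{eq:T} and \eqref{eq:Om}, the last term has mean square $O(n\delta)$. So \eqref{eq:mart} and \eqref{eq:low1} give
\[
d_k(s')/s\lesssim\E|e_{k,s'}|^2\lesssim\E|\psi_k|^2+nb_\cK.
\]
Finally $\E\psi_k=0$, and $\Cov e_k\preceq\Sigma_k$ gives $|\Cov e_k|^2\le L\,\E|e_k|^2\lesssim n\delta/s$. The Gaussian Poincar\'e inequality and \eqref{eq:grad} therefore give $\E|\psi_k|^2\lesssim s\,\E|H_k|^2+n\delta$. Summing over $k$ proves \eqref{eq:modlow}.\hfill$\Box$

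%% ====================================================================
\section{Proofs of the Converse Theorems}\label{sec:proofs}

If $E(\bR)=0$, then $\EG(\bR)=0$ by Theorem~\ref{thm:direct}. So let $E(\bR)>0$, and fix any $0<E<\min\{E(\bR),E_0\}$, where $E_0$ is a small constant. There are $E'>E$ and codes of arbitrarily large blocklength $n$ with error probability at most $e^{-nE'}/n$. From such a code we build a design with $m=n$.

\subsection{Averaging over the Cells}\label{sec:avg}

Partition the codebooks by Lemma~\ref{lem:cells}. The random tuple of cells $U=(U_1,\ldots,U_K)$ is regular with probability $1-O(1/n)$. Let $\bar\delta_\cS$ and $\bar\omega_\cS$ be the means of $\delta_\cS$ and $\omega_\cS$, with irregular tuples counted as zero. Lemma~\ref{lem:decay} applies to $\bar\delta_\cS$ with an error $o(1)$. Put
\begin{gather*}
\bar\Sigma_k=\E\Sigma_k(U_k),\qquad\tilde D_k=\Sigma_k(U_k)-\bar\Sigma_k,\qquad v_k=\tfrac1n\E|\tilde D_k|^2,\\
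\pi_k=P_k-\tfrac1n\tr\bar\Sigma_k\ge0,\qquad\Sigma^\circ_k=\bar\Sigma_k+\pi_kI,\qquad z_\cS\equiv\bar\delta_\cS(4\theta^{9/10})/\theta^2.
\end{gather*}
Thus $z_\cS\lesssim\theta^{1/4}+o(1)$. Let $\beta_\cS$ attain $\hat C_\cS(\bar\bS)$. The \emph{margins} of a design $\bS$ are
\[
\sigma_\cS(\bS)\equiv\frac1n\E\Phi_{\cS,\beta_\cS}(\bS)-\frac{1-\beta_\cS}{\beta_\cS}E-R_\cS.
\]
By \eqref{eq:EG}, for $\epsilon\ge0$,
\begin{equation}\label{eq:goal}
\mbox{an admissible design with all margins at least $-\epsilon$ gives }\EG(\bR)\ge E-\epsilon.
\end{equation}
Any bounded random tuple may be used here. By Carath\'eodory's theorem, a finitely valued one has the same margins and powers.

\begin{lemma}[The averaged design]\label{lem:avg}
Let $\tau_\cS\equiv\max\{\sigma_\cS(\bS^\circ),0\}$. If $\kappa'$ is small enough, then for every $\cS$,
\begin{equation}\label{eq:avg}
\sigma_\cS(\bS^\circ)\ge\tau_\cS-C\theta z_\cS-o(1),\qquad\bar\omega_\cS+v_\cS\lesssim\tau_\cS+z_\cS+o(1).
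\end{equation}
Moreover $\theta\lesssim\Delta$.
\end{lemma}

\begin{proof}
Expand $\frac1n\Phi_{\cS,\beta}(\bS(U))$ around $\bar\bS$ by Lemma~\ref{lem:gauss}(c). Replacing $\beta$ by $\beta_\cS$ in the linear term costs at most $C|\beta-\beta_\cS|\,|\tilde\bD|/\sqrt n$. The function of $\beta$ in \eqref{eq:Chat} has second derivative at most $-c/\theta$, so at $\bar\bS$ it is at most $\hat C_\cS(\bar\bS)-c(\beta-\beta_\cS)^2/\theta$. Maximizing over $\beta$, we find
\[
n\hat C_\cS(\bS(U))\le n\hat C_\cS(\bar\bS)+\sum_{k\in\cS}\tr\bigl(\tilde D_k\nabla_k\Phi_{\cS,\beta_\cS}(\bar\bS)\bigr)-c_1|\tilde D_\cS|^2+C\theta|\tilde\bD|^2,
\]
where $c_1$ depends only on $K$ and $L$. The $\tilde D_k$ are independent and centered. Hence $\E\hat C_\cS(\bS(U))\le\hat C_\cS(\bar\bS)-\frac12c_1v_\cS$ for small $\theta$.

Choose $\kappa'=\min\{\kappa,c_1/4\}$. By Lemma~\ref{lem:cells}(d), $R_\cS\le\E R'_\cS+2\kappa\pi_\cS+\kappa'v_\cS$. By Lemma~\ref{lem:gauss}(b) and Jensen's inequality, passing from $\bar\bS$ to $\bS^\circ$ raises $\frac1n\Phi_{\cS,\beta_\cS}$ by at least $(\frac1{2(1+P)}-C\theta)\pi_\cS\ge2\kappa\pi_\cS$. Averaging \eqref{eq:sp1} and \eqref{eq:sp2} over $U$ now gives \eqref{eq:avg}.

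Finally, $\frac1n\Phi_{\cK,\beta}(\bS^\circ)\le\sfC_\cK$. So $-C\theta^{5/4}-o(1)\le\sigma_\cK(\bS^\circ)\le\Delta-c\theta$, and $\theta\lesssim\Delta$.
\end{proof}

Since $E$ was arbitrary, the last claim shows that $E(\bR)\le C\Delta^2<E_0$ for small $\Delta$. So $E$ may be taken arbitrarily close to $E(\bR)$. We also have $\sigma_\cS(\bS^\circ)\ge-C\theta$ and $\tr\Sigma_\cS^\circ=nP_\cS$. The strong concavity of $\log\det$ on bounded matrices then gives
\begin{equation}\label{eq:flat}
\tfrac1n|\Sigma^\circ_\cS-P_\cS I|^2+\tau_\cS\lesssim\sfC_\cS-R_\cS+\theta.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:face}}

In this proof constants may depend on $\alpha$. The constant design and Lemma~\ref{lem:gauss}(b) give $\EG(\bR)\ge c\Delta^2$, so only \eqref{eq:main} remains. Write $\bar\delta=\bar\delta_\cK$ and $z=z_\cK$. Let $\gamma=\exp(-c_2\log^2(1/\theta))$, where $c_2$ is a small constant. If $z\le\gamma$, then \eqref{eq:goal} and \eqref{eq:avg} give $\EG(\bR)\ge E-\gamma$. We show that $\EG(\bR)\ge E$ if $z>\gamma$. Since $\theta\lesssim\Delta$, the theorem follows.

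Assume $z>\gamma$. For large $n$, all terms $o(1)$ can then be absorbed in multiples of $z$.

\emph{Step 1 (Choice of scale).} Consider the scales $s=\theta^{1/40}(24K+16)^{-l}$, $l=0,1,\ldots$, that are at least $\theta^{1/20}$. Their number is of order $\log(1/\theta)$, and $s'$ at one scale equals $4s$ at the next. If $\bar\delta(s')<s^{1/4}\bar\delta(4s)$ held at all of them, multiplying these inequalities would give $z\le\gamma$. So we can fix a scale $s$ at which $\delta_*\equiv\bar\delta(s')$ satisfies
\begin{equation}\label{eq:scale}
\bar\delta(4s)\le s^{-1/4}\delta_*,\qquad z\lesssim\theta^{1/4}s^{-5/2}\delta_*\le\theta^{1/8}\delta_*.
\end{equation}
The second bound is Lemma~\ref{lem:decay}.

\emph{Step 2 (Filling weak directions).} Let $\Pi$ be the spectral projection of $\Sigma^\circ_\cK$ for the eigenvalues below $P/4$. Obtain $\bS^1$ from $\bS^\circ$ by adding $\frac P4\Pi$ to the matrix of user $1$. Then $M\equiv\Sigma^1_\cK\succeq\frac P4I$. The added power is $a\equiv\frac P{4n}\tr\Pi$, and $a\lesssim\Delta$ by \eqref{eq:flat}. By Lemma~\ref{lem:gauss}(b), no margin decreases, and $\sigma_\cK$ increases by at least $(\frac1{2+P}-C\theta)a$.

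If $\tau_\cK\ge\delta_*$, put $\bS^3=\bS^1$, $g=\delta_*$ and $\xi=0$, and go to Step~6. In Steps~3--5 we assume $\tau_\cK<\delta_*$.

\emph{Step 3 (Modulation).} Draw $U$. If it is regular, draw the matrices $H_k$ of Lemma~\ref{lem:mod}; otherwise put $H_k=0$. Define
\[
D_k=\tilde D_k+H_k,\qquad\Sigma^2_k=\Sigma^1_k+sD_k,\qquad V=\frac1n\sum_{k=1}^K\E|D_k|^2.
\]
Then $\E D_k=0$ and $D_k\succeq-\bar\Sigma_k$, so $\Sigma_k^2\succeq(1-s)\Sigma^1_k$. The two parts of $D_k$ are orthogonal in $L^2$. By \eqref{eq:avg} and \eqref{eq:scale}, $v_\cS$ and the mean of $b_\cS$ are $O(\tau_\cS+s^{-3/4}\delta_*)$. So Lemma~\ref{lem:mod} gives
\begin{equation}\label{eq:V}
\frac{\delta_*}{s^2}\lesssim V\lesssim\frac1s,\qquad\frac1n\E|D_\cS|^2\lesssim\frac{\tau_\cS}s+s^{1/4}V,\qquad\frac1n\E|D_\cK|^2\lesssim s^{1/4}V.
\end{equation}

\emph{Step 4 (Restoring the total covariance).} Let $M'=\Sigma^2_\cK=M+sD_\cK$, and put
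\[
\Sigma^3_k=M^{1/2}M'^{-1/2}\,\Sigma^2_k\,M'^{-1/2}M^{1/2},\qquad D'_k=\Sigma^3_k-\Sigma_k^1.
\]
Then $\Sigma_\cK^3=M$. So $D'_\cK=0$, and the $\Sigma^3_k$ are bounded.

Let $F=M'^{1/2}-M^{1/2}$. It satisfies
\begin{equation}\label{eq:syl}
sD_\cK=M'^{1/2}F+FM^{1/2}=F^2+M^{1/2}F+FM^{1/2}.
\end{equation}
Since $\frac P4I\preceq M\preceq CI$, the first equation gives $|F|\lesssim s|D_\cK|$, and the second then gives $|F^2|\lesssim s|D_\cK|$. Taking expectations in \eqref{eq:syl} and solving for $\E F$, we get $\E F=-\int_0^\infty e^{-tM^{1/2}}\E[F^2]\,e^{-tM^{1/2}}dt$. Hence $\|\E F\|_1\lesssim\E|F|^2$. With $F_1=FM^{-1/2}$,
\[
\Sigma^2_k-\Sigma^3_k=F_1\Sigma_k^3+\Sigma_k^3F_1^\top+F_1\Sigma_k^3F_1^\top.
\]
The last term lies between $0$ and $CF^2$. It follows that
\begin{equation}\label{eq:close}
|D'_k-sD_k|\lesssim s|D_\cK|.
\end{equation}
Now write $\Sigma^3_k=\Sigma_k^1+D'_k$ in the first two terms and take expectations. By the Cauchy--Schwarz inequality and \eqref{eq:V},
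\begin{equation}\label{eq:mean}
\|\E D'_k\|_1\lesssim\E|F|^2+\E\bigl[|F|\,|D'_k|\bigr]\lesssim n\xi,\qquad\xi\equiv s^{17/8}V.
\end{equation}

\emph{Step 5 (The new margins).} By \eqref{eq:V} and \eqref{eq:close},
\[
\frac1n\sum_k\E|D'_k|^2\asymp s^2V,\qquad\frac1n\E|D'_\cS|^2\lesssim s\tau_\cS+\xi.
\]
Apply Lemma~\ref{lem:gauss}(b),(c) at $\bS^1$. For $\cS\ne\cK$, the margin falls by at most $C(s\tau_\cS+\xi+\theta s^2V)\le\tau_\cS+C\xi$. For $\cS=\cK$ we have $D'_\cK=0$, and the gradients $\nabla_k\Phi$ differ from a common matrix by $O(\theta)$. So the linear term contributes only $O(\theta\xi)$, while the remainder contributes at least $c\theta s^2V$. Since $\xi=s^{1/8}\cdot s^2V$, the margin $\sigma_\cK$ rises by at least
\[
g\equiv c\theta s^2V\gtrsim\theta\delta_*.
\]

\emph{Step 6 (Repair).} In both cases, $\theta z+\theta\xi\lesssim(\theta^{1/8}+s^{1/8})g$ and
\[
\sigma_\cK(\bS^3)\ge\Bigl(\frac1{2+P}-C\theta\Bigr)a+g-C\theta z,\qquad\sigma_\cS(\bS^3)\ge-C(\theta z+\xi)\quad(\cS\ne\cK).
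\]
The powers of $\bS^3$ are $P_k+a_k$, where $a_\cK=a$ and $|a_k|\lesssim a+\xi$ by \eqref{eq:mean}.

Let $t=C_2(a+\theta z+\xi)$, where $C_2$ is a large constant. For small $\Delta$ we have $t\le\frac12$. Use $\bS^3$ with probability $1-t$. With probability $t$, use the constant design $(p_kI)_k$ with $p_k=P_k-(1-t)a_k/t$. This mixture is admissible.

We have $|p_k-P_k|\lesssim1/C_2$. So for large $C_2$, the constant design has margin at least $\alpha/2$ for each $\cS\ne\cK$, and these margins of the mixture are nonnegative. Fix $\mu$ with $\frac1{2+2P}<\mu<\frac1{2+P}$. For large $C_2$, the margin of the constant design for $\cK$ is at least
\[
\tfrac12\log\bigl(1+P-(1-t)a/t\bigr)-\sfC_\cK-C\theta\ge-\mu(1-t)a/t-C\theta.
\]
The margin of the mixture for $\cK$ is therefore at least
\[
(1-t)\Bigl[\Bigl(\frac1{2+P}-\mu-C\theta\Bigr)a+g-C\theta z\Bigr]-CC_2\theta(a+\theta z+\xi),
\]
which is nonnegative for small $\theta$. By \eqref{eq:goal}, $\EG(\bR)\ge E$.\hfill$\Box$

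\subsection{Proof of Theorem~\ref{thm:corner}}

Let $\bR$ be close to the corner point at which the constraints $\cS_j\equiv[1:j]$ are binding. These sets form a chain. This lets us bound the non-Gaussianities one user at a time, without a choice of scale.

\emph{Step 1 (Peeling).} We claim that for each small constant $u$ there is a constant $u'\in(0,u]$ such that every regular tuple satisfies
\begin{equation}\label{eq:peel}
\tfrac1nd_j(u')\lesssim\omega_{\cS_j}+\delta_{\cS_j}(2r)+\delta_{\cS_{j-1}}(u),
\end{equation}
where the last term is absent for $j=1$. For $j=1$ this follows from \eqref{eq:T}.

For $j\ge2$, use the coupling $Q$ for $\cS_j$. Put $Y_k=X_k+\sqrt{2/u}\,Z_k$ for $k<j$, and $Y=(Y_k)_{k<j}$. By \eqref{eq:QO} and the chain rule,
\[
\E D(Q_{Y|O_j}\|\Gamma_{Y|O_j})\le n\delta_{\cS_j}(2r)+n\delta_{\cS_{j-1}}(u).
\]
Under both $Q$ and $\Gamma$, $X_j$ and $Y$ are independent given $O_j$, and the channel from $X_j$ to $O_j$ is the same. So the same bound holds for $\E D(Q_{Y|X_j}\|\Gamma_{Y|X_j})$.

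Under $\Gamma$, $X_j+Y_{\cS_{j-1}}=(I+B)X_j+N$, where $\|B\|\lesssim\theta$ and $N$ is an independent Gaussian vector with bounded covariance. By \eqref{eq:T}, the law of $X_j+Y_{\cS_{j-1}}$ under $Q$ is within $Cn(\delta_{\cS_j}(2r)+\delta_{\cS_{j-1}}(u))$ in $\cW^2$ of the law of $(I+B)X_j+N$ with $X_j$ a codeword. It is also within $n\omega_{\cS_j}$ of that law with $X_j$ Gaussian. Use the triangle inequality, multiply by $(I+B)^{-1}$, and add Gaussian noise to make the noise white. The second inequality in \eqref{eq:T} then gives \eqref{eq:peel}.

By induction on $j$ and averaging, there is a constant $u_1\in(0,u_0]$ with $\bar\delta_{\cS_j}(u_1)\lesssim\sum_{l\le j}\bar\omega_{\cS_l}+z_{\cS_j}$. Lemma~\ref{lem:decay} gives $z_{\cS_j}\lesssim\theta^{1/4}\bar\delta_{\cS_j}(u_1)+o(1)$. With \eqref{eq:avg}, we conclude that
\begin{equation}\label{eq:zj}
z_{\cS_j}\lesssim\theta^{1/4}\sum_{l\le j}\tau_{\cS_l}+o(1).
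\end{equation}

\emph{Step 2 (Exchanges between neighbors).} By \eqref{eq:flat}, all $\tau_{\cS_j}$ and all $\frac1n|\Sigma^\circ_k-P_kI|^2$ are as small as we wish if the neighborhood is small. This has two consequences. The constraints outside the chain are strict at the corner point, so their margins for $\bS^\circ$ are bounded below by a positive constant. Also, let $\Pi$ be the projection onto the intersection, over $k$, of the spectral subspaces of $\Sigma_k^\circ$ for the eigenvalues at least $P_k/2$. Then $\tr\Pi\ge n/2$ and $\Sigma^\circ_k\succeq\frac12P_k\Pi$.

For $l=1,\ldots,K-1$ in turn, add $\chi_l\sqrt{c_3\tau_{\cS_l}}\,\Pi$ to the matrix of user $l$ and subtract it from that of user $l+1$. The $\chi_l$ are independent uniform signs, and $c_3$ is a small constant. The resulting design is admissible, and its margins outside the chain remain positive.

Consider the effect of the $l$th exchange on $\sigma_{\cS_j}$, using Lemma~\ref{lem:gauss}(c). If $l>j$, there is none. If $l=j$, the margin falls by at most $\frac12\tau_{\cS_j}$. If $l<j$, the sum over $\cS_j$ is unchanged, and the margin rises by at least $c\theta\tau_{\cS_l}$. By \eqref{eq:avg} and \eqref{eq:zj}, the final margin is at least
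\[
\tfrac12\tau_{\cS_j}+c\theta\sum_{l<j}\tau_{\cS_l}-C\theta^{5/4}\sum_{l\le j}\tau_{\cS_l}-o(1)\ge-o(1).
\]
Letting $n\to\infty$ in \eqref{eq:goal} gives $\EG(\bR)\ge E$. Hence $\EG(\bR)=E(\bR)$.\hfill$\Box$

%% ====================================================================
\section{Discussion}\label{sec:disc}

\begin{remark}[Constant powers are not optimal]
Under the hypotheses of Theorem~\ref{thm:face}, the constant design loses a constant factor in the exponent. Its exponent in \eqref{eq:EG} is determined by $\cS=\cK$, at some $\beta\asymp\Delta$. Replace $(P_1,P_2)$ by $(P_1\pm h,P_2\mp h)$ with a uniform sign, where $h$ is small in terms of $\alpha$ and the powers. The other constraints stay inactive, and by Lemma~\ref{lem:gauss}(c) the exponent rises by at least $ch^2\Delta^2$.
\end{remark}

\begin{remark}[Relation to \cite{HY} and \cite{Tan}]
Those papers control the cross terms by removing an exceptional subspace on which the second moments are large. Lemma~\ref{lem:cells} plays that role here. The first estimate in Step~3 of the proof of Lemma~\ref{lem:sp} is the second-moment computation of \cite{HY}, applied to posterior residuals. The information spectrum converse lemma used there has an additive error term, and we use a change of measure instead, as is usual for sphere-packing bounds \cite{Har}.
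\end{remark}

\begin{remark}[Origins of the other tools]
The near-Gaussianity of the output of a good code, and its use with transportation inequalities, come from \cite{PV}, \cite{PW}. Cancellation between the non-Gaussian parts of independent inputs was studied through Hermite expansions by Abbe and Zheng \cite{AZ}. Lemma~\ref{lem:layer} rests on the relation between strong data processing and maximal correlation \cite{AG}, \cite{AGKN}. It is close in spirit to Austin's decomposition of a measure into concentrated pieces \cite{Aus}. Using a spectral gap to obtain fast convergence to a Gaussian law is an idea of \cite{BBN}. Posterior covariances under Gaussian observations are the basic object of Eldan's stochastic localization \cite{Eld}.
\end{remark}

%% ====================================================================
\section{Concluding Remarks}\label{sec:conc}

For any number of users, Gaussian ensembles with optimized covariances attain the reliability function of the Gaussian MAC exactly near the corner points, and to all orders in $\Delta$ near the relative interior of the sum-rate face. In these regimes, no other code, structured or not, does better by more than the remainder in \eqref{eq:main}.

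Three matters are left open. First, we do not know whether that remainder can be removed. It arises only in the choice of scale, when the non-Gaussianity decays faster than every power of the SNR. Second, we have not bounded the matrix size $m$ needed in \eqref{eq:EG}. Third, our neighborhoods are not explicit, and the theorems do not cover the rest of the boundary or rates far from capacity.

%% ====================================================================
\appendices
\section{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

Let the codewords be drawn independently, and let $M_k=\lceil e^{nR_k}\rceil$. Gallager's bound \cite{Gal} states that the probability of an error in exactly the messages of $\cS$ is at most $(\prod_{k\in\cS}M_k)^\rho\,\mathcal I$ for every $0\le\rho\le1$, where
\[
\mathcal I\equiv\int\Bigl(\E\,W_X(y)^{1/(1+\rho)}\Bigr)^{1+\rho}dy,\qquad X=(X_k)_{k\in\cS}.
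\]
Given an admissible design, divide the block into segments with lengths proportional to the probabilities of its values, and draw the segments independently. Then $\mathcal I$ factors, so it suffices to treat one segment, with a fixed $\bS$ and length $\ell m$.

Draw $\xi_{k,1},\ldots,\xi_{k,\ell}$ independently from $\cN(0,I_m)$, conditioned on
\[
(1-\ell^{-1/3})I\preceq\frac1\ell\sum_{l=1}^\ell\xi_{k,l}\xi_{k,l}^\top\preceq I.
\]
By the central limit theorem, the probability of this event stays bounded away from zero. The codeword segment is $(\Sigma_k^{1/2}\xi_{k,l})_l$, and its energy is at most $\ell\tr\Sigma_k$. By the Gibbs variational principle,
\[
-\log\mathcal I=\inf_Q\bigl\{D(Q\|P_\xi W)+\rho D(Q\|P_\xi\times Q_Y)\bigr\},
\]
where $Q$ ranges over the laws of $(\xi,Y)$ supported on the conditioning events.

Replacing $P_\xi$ by the unconditioned law changes the objective by $O(1)$. The objective is then $-(1+\rho)h(\xi|Y)-h(Y)$ plus a function of the second-moment matrix averaged over the $\ell$ subblocks. By the maximum-entropy property, it is at least $\ell$ times its value for one centered Gaussian subblock with that matrix. This value is lower semicontinuous and coercive in the matrix, whose blocks for the $\xi_k$ tend to $I$. When these blocks equal $I$, data processing shows that the value is at least $\rho\,\Phi_{\cS,\beta}(\bS)$, with $\beta=\rho/(1+\rho)$. So $\liminf_\ell(-\frac1\ell\log\mathcal I)\ge\rho\,\Phi_{\cS,\beta}(\bS)$, and a union bound over $\cS$ proves the theorem.\hfill$\Box$

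\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

\emph{The channel.} For $q=\cN(0,\Lambda)$ and $\Lambda'=\beta I+(1-\beta)\Lambda$, a Gaussian integral gives
\[
-\phi_x(\beta)=\tfrac12x_\cS^\top Ax_\cS+\tfrac12\log\det\Lambda'-\tfrac{1-\beta}2\log\det\Lambda,\qquad A\equiv\beta(1-\beta)\Lambda'^{-1}.
\]
By \eqref{eq:tilt}, the minimum over channels of the last two terms in \eqref{eq:Phi} is the minimum over $q$ of $-\E\phi_X(\beta)/\beta$. Let $u_\beta(p)\ge1$ be the larger root of $u^2-u=(1-\beta)p(u-\beta)$, and take $\Lambda'=u_\beta(\Cov X_\cS)$. By \eqref{eq:Wb}, $q$ is then the output law of $W_{\beta,X}$. This $q$ is optimal, because by Jensen's inequality any other $q'$ changes $\E\phi_X(\beta)$ by at most $\log\E_q(q'/q)^\beta\le0$. Hence
\begin{equation}\label{eq:red}
\Phi=\min\bigl\{I_0/\beta+\tr c_\beta(\Cov X_\cS)\bigr\}
\end{equation}
over Gaussian couplings. The scalar function $c_\beta(p)$ is analytic in $(\beta,p)$ near $\{0\}\times[0,\infty)$, and
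\[
c_\beta'(p)=\frac{1-\beta}{2u_\beta(p)},\qquad c_\beta(p)=\frac12\log(1+p)-\beta\frac{p(p+2)}{4(1+p)^2}+O(\beta^2).
\]
In particular $A=2\beta c_\beta'(\Cov X_\cS)$.

\emph{The coupling.} As a function of the normalized cross-correlation matrices, $I_0$ is strongly convex and $\tr c_\beta(\Cov X_\cS)$ has a bounded Hessian, both uniformly in $m$. So for small $\beta$, a stationary point of \eqref{eq:red} is its unique minimizer. To find one, consider the equations
\[
\Xi_k=\Sigma_k+\beta\,\Xi_kM\Xi_k,\qquad M=\tilde A(I+\beta\,\Xi_\cS\tilde A)^{-1},\qquad\tilde A\equiv2c_\beta'\Bigl(\Sigma_\cS-\beta\sum_{j\ne k}\Xi_jM\Xi_k\Bigr)
\]
for $((\Xi_k)_k,M)$. They define a contraction in operator norm, with constant $O(|\beta|)$, near the point $(\bS,(I+\Sigma_\cS)^{-1})$. This remains true for small complex $\beta$ and for complex matrices within a small distance of $\bS$. Neither radius depends on $m$. So the solution is bounded and holomorphic on that set.

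For real arguments, put $A=\beta\tilde A$ and $A_k=\beta(I-\beta M\Xi_k)^{-1}M$. Tilting $\cN(0,\Sigma_k)$ by $\exp(\frac12x_k^\top A_kx_k)$ gives $\cN(0,\Xi_k)$. Tilting the product of these laws by $\exp(-\frac12x_\cS^\top Ax_\cS)$ gives a Gaussian law $\Gamma$ with marginal covariances $\Sigma_k$ and cross-covariances $-\beta\,\Xi_jM\Xi_k$. The cross terms of $i_\Gamma$ are $-x_j^\top Ax_k$, which is the stationarity condition for \eqref{eq:red}. Since $\Xi_k=\Sigma_k(I-\beta M\Xi_k)^{-1}$, this proves (a) up to \eqref{eq:kkt}. Equation \eqref{eq:cost} is the envelope theorem applied to \eqref{eq:Phi}.

\emph{Expansions.} For the law $\Gamma$,
\[
I_0=\frac12\sum_{k\in\cS}\log\det(I-\beta M\Xi_k)-\frac12\log\det(I-\beta M\Xi_\cS).
\]
The envelope theorem gives $\nabla_k\Phi=A_k/(2\beta)$, first for positive definite $\Sigma_k$ and then by continuity. Thus $\Phi/m$ and $\nabla_k\Phi$ are bounded and holomorphic on the set above. With $B=(I+\Sigma_\cS)^{-1}$, expansion in $\beta$ gives
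\begin{equation}\label{eq:exp}
\Phi=\frac12\log\det(I+\Sigma_\cS)-\frac\beta4\tr(I-B^2)-\frac\beta2\sum_{j<k}\tr(\Sigma_jB\Sigma_kB)+\beta^2\Phi_2.
\end{equation}
Cauchy's estimates now give (b). The inequality $\Phi\le\frac12\log\det(I+\Sigma_\cS)$ follows by taking independent inputs and the true channel in \eqref{eq:Phi}.

Cauchy's estimates also bound the Hessians in $\bS$ of $\Phi_2$ and of the coefficient of $\beta$, as linear maps on matrix tuples with the operator norm. A Hessian is self-adjoint for the Hilbert--Schmidt inner product. Its norm for that inner product therefore equals its spectral radius, and is bounded as well. Together with the Hessian of $\log\det$, this gives the two-sided bound in (c).

If $D_\cS=0$, then $B$ is constant along the segment from $\bS$ to $\bS+\bD$. By \eqref{eq:exp},
\[
\mathrm{Rem}=-\frac\beta2\sum_{j<k}\tr(D_jBD_kB)+O(\beta^2|\bD|^2)=\frac\beta4\sum_k\tr(D_kBD_kB)+O(\beta^2|\bD|^2)\ge c\beta|\bD|^2.
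\]
\hfill$\Box$

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Let $\Psi(\Sigma)=\kappa\tr\Sigma+\kappa'\log\det(I+\Sigma)$. Choose a partition that minimizes $H(U)+\E\Psi(\Sigma(U))$. Then every further partition $U'$ of a cell satisfies
\begin{equation}\label{eq:opt}
\Psi(\Sigma)-\E\Psi\bigl(\Cov(X|U')\bigr)\le H(U').
\end{equation}
Both parts of $\Psi$ are concave and increasing, so each contributes a nonnegative amount to the left side.

(a) Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$, and let $U'$ be the integer nearest to $e^\top X/\sqrt\lambda$. Then $\E U'^2\le\frac94$, so $H(U')\le2$. Conditioning on $U'$ lowers the mean trace by at least $\frac34\lambda$. By \eqref{eq:opt}, $\lambda\le3/\kappa$.

(b) We use the strong functional representation lemma \cite{LE}. It provides $\Upsilon$, independent of $J$, such that $U'$ is a function of $(J,\Upsilon)$ and $H(U'|\Upsilon)\le I+\log_2(I+1)+4$ in bits, where $I=I(U';J)$. For each value of $\Upsilon$, $U'$ is a partition of the cell. Apply \eqref{eq:opt} and average over $\Upsilon$. Dropping $\Upsilon$ from the conditioning can only increase $\E\log\det(I+\Cov(X|\cdot))$.

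(c) Let $\mathcal A$ be a subset of the cell with probability at least $\eta$, and let $U'$ be its indicator. The trace part of \eqref{eq:opt} gives $\E|\E[X|U']|^2=O(1)$. Since $\Cov(X|\mathcal A)\preceq(L/\eta)I$, the other part and strong concavity give $|\Cov(X|\mathcal A)-\E\Cov(X|U')|\le C_\eta$. So $|\E[XX^\top|\mathcal A]-\Sigma|\le C_\eta$, and hence
\[
\bigl|\E[X^\top HX|\mathcal A]-\tr H\Sigma\bigr|\le C_\eta\sqrt n.
\]
For large $n$, therefore, neither of the events $\pm(X^\top HX-\tr H\Sigma)>\eta n$ can have probability $\eta$ or more.

(d) Let $\Sigma_0\succeq\bar\Sigma$ be the covariance of the whole codebook. Comparison with the trivial partition gives $H(U)\le\Psi(\Sigma_0)-\E\Psi(\Sigma(U))$. We have $\Psi(\Sigma_0)-\Psi(\bar\Sigma)\le2\kappa(nP_k-\tr\bar\Sigma)$ and $\Psi(\bar\Sigma)-\E\Psi(\Sigma(U))\le\kappa'\E|\Sigma(U)-\bar\Sigma|^2$. This proves the first claim.

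Suppose that the cells with fewer than $Me^{-2\kappa nP_k}/n$ messages have total probability $p>1/n$. Merging them lowers $H(U)$ by more than $2\kappa nP_kp$ and raises $\E\Psi$ by at most that amount. This contradicts the choice of the partition.\hfill$\Box$

\end{document}
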